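# Convergent Value Iteration with Classifier Replacement for Learning Classifier Systems in Small Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Drugowitsch and Barry analysed Value Iteration in Learning Classifier Systems (LCS) for a constant population. They left open what happens when the population is rebuilt from its own value estimates. We give a replacement scheme that converges to the optimal value function in every finite discounted problem whose states can be partitioned into $K$ unknown conditions, from a given language, on which that function is constant. Its memory is $K$ times a polynomial in the effective horizon and in the logarithms of the number of states, the number of conditions and the inverse accuracy. Its time is polynomial in the horizon and in the numbers of states, actions and conditions. Nothing is assumed about the transitions, and there is a sample-based version for action values.

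The scheme credits classifiers that match a sampled successor state. We show that some such information is needed. For discount factors of at least $1/2$, a learner that sees only the update targets, up to small worst-case errors, needs exponentially large populations or exponentially many iterations on some problems with solutions of polynomial size. Finally, for deterministic problems with rewards from a known finite set, a second scheme finds the exact solution in a number of passes that does not depend on the discount factor, using time exponential in $K$.

## 1 Introduction

A classifier system such as XCS [21] is meant to solve a sequential decision problem without holding a table of its values. It keeps a limited population of rules and replaces them as it learns, in the hope of reaching a small, accurate and non-overlapping set [14]. Drugowitsch and Barry [8] proved that Value Iteration converges for a constant population of averaging classifiers with constant mixing weights. Their stated goal was a theory that also includes classifier replacement. They identified the obstacle, which is that each population depends on the value estimate of its predecessor.

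This raises a basic question about function approximation. If the optimal value function has a short description, can it be found efficiently with a comparable amount of memory? The iterates of Value Iteration need not have short descriptions, and fitting them by an approximation can cause divergence [2, 19].

Suppose there are $N$ states and $L$ possible conditions, of which $K$ suffice, and that the effective horizon is $H$. Earlier work does not answer the question, for different reasons.

- The guarantees for averagers and state aggregation [7, 10, 19] take the representation as given. Adaptive aggregation [3] changes it but keeps the full table. The population sizing models for XCS in [4] concern single-step problems.
- Approximate linear programming [6] can be combined with constraint generation [17], feature selection [16] or streaming methods [1]. Applied to the whole language it has $L$ variables, and for the usual ternary language $L>N$.
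- Xie and Jiang [22] need only the optimal action-value function to be representable. However, they assume bounded transition densities and enumerate the function class, which here involves about $L^K$ choices of conditions. Recent work on fitted iteration without closure assumptions [20] concerns policy evaluation and uses estimated occupancy ratios.
- Sparse sampling [13] needs little memory, but its time is exponential in $H$.

Our main result, Theorem 3.7, assumes that the $K$ conditions do not overlap. It achieves geometric convergence with $O(KH^6\log^2(NLH))$ words of memory, and with expected time polynomial in $N$, $L$, $H$ and the number of actions for each halving of the error. We know of no earlier method with small memory and polynomial time in this sense. Theorem 3.10 shows that, for discount factors of at least $1/2$, no such result is possible from inexact update targets alone, however classifiers are mixed, created or deleted. Our fitness is not the inverse error of [8], and we neither use nor settle the conjecture made there.

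Several ingredients are borrowed. Violated constraints are used as in [17], the successor term is that of residual gradient learning [2], and the fitness update adapts multiplicative weights for specialists [5, 9]. Recomputing weights from a short history is a known streaming device [1]. What we add is a two-sided test that gives a maximum-norm guarantee, a bound on total fitness that keeps the population nearly linear in $K$, and a restart that keeps it bounded as the error vanishes. The lower bound follows the pattern of statistical query arguments [12]. A different separation, between model-based and model-free learning, is given in [18].

Section 2 describes the framework and the iteration. Section 3 analyses the Dynamic Programming (DP) update and the fitness, proves convergence, and then treats sampling, the lower bound and deterministic problems.

## 2 LCS Value Iteration with Classifier Replacement

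### 2.1 The Reinforcement Learning Framework

Let $S$ be a set of $N$ states and $A$ a finite set of actions. Action $a$ leads from $i$ to $j$ with probability $p_{ij}(a)$ and reward $r_{ij}(a)\in[-1,1]$. For a discount factor $\gamma\in(0,1)$ define

$$(T_aV)(i)=\sum_{j\in S}p_{ij}(a)\big(r_{ij}(a)+\gamma V(j)\big),\qquad TV=\max_{a\in A}T_aV .$$

The optimal value function $V^*$ is the fixed point of the DP update $T$. We assume $0\le V^*\le1$, which an affine change of the rewards always achieves.

Throughout, $\|\cdot\|$ is the maximum norm, and $H$ is the smallest power of two with $H\ge1/(1-\gamma)$. Note that $H\ge2$.

### 2.2 Sweeps

A *sweep* with a function $V$ at *precision* $\tau$ goes through the states in turn. For each state $i$ and every action $a$ it presents a target $y(i,a)$ with

$$|y(i,a)-(T_aV)(i)|\le\tau .$$

The errors are otherwise arbitrary. After a sweep, our iteration may also ask for one successor $j$ of one pair $(i,a)$, drawn afresh with probability $p_{ij}(a)$. It has no other access to the problem.

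### 2.3 Conditions, Classifiers and Mixing

A *language* $\mathcal L$ is a collection of $L$ non-empty subsets of $S$, called *conditions*, which may overlap in any way. The standard example is the ternary language on $S=\{0,1\}^d$, which consists of the $3^d$ subcubes.

We treat testing a condition on a state, and stepping through $S$ or $\mathcal L$, as elementary operations. Memory is counted in words, each of which holds a state, an action, a condition or a number. The lengths of the numbers are bounded in Theorem 3.7.

**Definition 2.1 (Solution).** The problem has a *$(K,\eta)$-solution* in $\mathcal L$ if $S$ is the disjoint union of at most $K$ conditions, and some $V^\circ:S\to[0,1]$ that is constant on each of them satisfies $\|V^\circ-V^*\|\le\eta$.

The learner knows $\gamma$ and the bound $K$, where $1\le K\le L$. It knows neither the conditions of the solution nor their values.

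A classifier $k$ has a matched set $S_k$, with indicator $I_k$, and a prediction $f_k:S_k\to[0,1]$. A *pool* consists of $n\ge1$ classifiers, a default prediction $U:S\to[0,1]$ and a radius $\varepsilon$, such that

$$|f_k(i)-U(i)|\le\varepsilon\qquad\text{for all }k\text{ and }i\in S_k .$$

The pool describes the classifiers that could be created. It is enumerated when needed and never stored. Non-negative weights $F=(F_1,\dots,F_n)$ give the mixed prediction

$$(\mathcal MF)(i)=\frac{U(i)+\sum_kF_kI_k(i)f_k(i)}{1+\sum_kF_kI_k(i)} .\tag{1}$$

This is the usual fitness-weighted average, with the default as one more participant. In particular $\|\mathcal MF-U\|\le\varepsilon$.

### 2.4 The Replacement Iteration

Fix a pool and a precision $0<\tau\le\varepsilon$. Let $\beta=\tau/(16\varepsilon)$, and let $t_0\ge2$ and $\lambda$ be the smallest powers of two with

$$\beta^2t_0>K\ln(nt_0),\qquad \lambda\ge20(\varepsilon/\tau)^2\ln(12Nt_0).\tag{2}$$

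The population limit is $M=2\lambda(1+\beta t_0)$. These choices give

$$t_0=O\big(K\beta^{-2}\log(nK/\beta)\big),\qquad M=O\big(\beta^{-1}t_0\log(Nt_0)\big),\tag{3}$$

and also $t_0>\beta^{-2}\ln2\ge\varepsilon/\tau$.

A *run* starts with fitness $F_{k,0}=1/n$ and performs the following for $t=0,\dots,t_0-1$.

1. **Replacement.** Independently for each $k$, round $\lambda F_{k,t}$ up or down at random to an integer $\nu_k$ with mean $\lambda F_{k,t}$. The new population holds $\nu_k$ copies of classifier $k$. The run fails as soon as the number of copies exceeds $M$. The population predicts $\tilde V_t=\mathcal M(\nu/\lambda)$.

2. **Sweep.** Perform a sweep with $\tilde V_t$ at precision $\tau$.

3. **Credit.** Let $V_t=\mathcal MF_t$. Let $v_t$ be $V_t$ rounded towards $U$, so that $v_t-U$ is a multiple of $\varepsilon/t_0$ at every state. Write
$$g_k(i)=\frac{I_k(i)\big(f_k(i)-v_t(i)\big)}{4\varepsilon}.$$
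   - (a) If some pair has $y(i,a)>\tilde V_t(i)+8\tau$, draw a successor $j$ of the first such pair and set $x_k=g_k(i)-\gamma g_k(j)$.
   - (b) Otherwise, if some state has $\max_ay(i,a)<\tilde V_t(i)-14H\tau$, take the first such state and set $x_k=-g_k(i)$.
   - (c) Otherwise stop and return $\tilde V_t$.

4. **Fitness.** Set $F_{k,t+1}=F_{k,t}(1+\beta x_k)$.

A run also fails if it has not returned after $t_0$ steps.

In case (a), either state $i$ is undervalued or its successors are overvalued, and we cannot tell which. A classifier therefore gains by predicting high at $i$ or low at $j$. Case (b) is considered only once no significant undervaluation remains, and then the blame can be placed on $i$.

The fitness vector is not stored. Each step leaves one *record*, holding the case, the states $i$ and $j$, and the values of $v_t$ at these states. Any $F_{k,t}$ can be recomputed from the records. One pass over the pool then yields a value $V_t(i)$ or a new population. Thus a run stores at most $t_0$ records and $M$ classifiers.

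## 3 Convergence Considerations

The argument in [8] shows that each step brings the value estimate closer to a fixed point. Our steps need not do so. We will instead measure progress by the fitness of the classifiers that make up the solution.

### 3.1 The DP Update $T$

The update $T$ is increasing, and $T(V+c)=TV+\gamma c$ for every constant $c$ [8, Lemma 3.3]. These properties give the first part of the next lemma. The second part uses that $T$ is a maximum of affine maps.

**Lemma 3.1.** *Let $V:S\to\mathbb R$ and $c\ge0$.*

1. *If $TV\le V+c$, then $V^*\le V+Hc$. If $TV\ge V-c$, then $V^*\ge V-Hc$.*
2. *For $D=V^*-V$ and every pair $(i,a)$,*
$$D(i)-\gamma\sum_jp_{ij}(a)D(j)\ge(T_aV)(i)-V(i).$$

*Proof.* If $TV\le V+c$, induction gives $T^tV\le V+c(1+\gamma+\dots+\gamma^{t-1})$, and $T^tV\to V^*$. The other bound is symmetric. In part 2, the left-hand side exceeds the right-hand side by $V^*(i)-(T_aV^*)(i)\ge0$. □

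**Lemma 3.2.** *Whenever case (a) does not apply after a sweep, $V^*\le\tilde V_t+9H\tau$. If a run returns $\tilde V_t$, then $\|\tilde V_t-V^*\|\le15H^2\tau$.*

*Proof.* If (a) does not apply, then $T\tilde V_t\le\tilde V_t+9\tau$. If (b) does not apply either, then $T\tilde V_t\ge\tilde V_t-(14H+1)\tau\ge\tilde V_t-15H\tau$. Both claims follow from Lemma 3.1. □

A returned function is therefore always accurate. It remains to show that runs do return.

### 3.2 Total Fitness and Population Size

Although fitness changes multiplicatively, its sum $W_t=\sum_kF_{k,t}$ grows only linearly.

**Lemma 3.3.** *Throughout a run, $|g_k|\le\frac12$, $|x_k|\le1$, $F_{k,t}>0$ and $W_t\le1+\beta t\le t_0$.*

*Proof.* Both $f_k$ and $v_t$ are within $\varepsilon$ of $U$, which bounds $g_k$ and $x_k$. As $\beta\le1/16$, fitness stays positive and $1+\beta t_0\le t_0$.

We have $W_0=1$. Assume $W_t\le1+\beta t$, fix a state $i$, and let $w=\sum_kF_{k,t}I_k(i)\le t_0$. Equation (1) can be rewritten as

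$$\sum_kF_{k,t}I_k(i)\big(f_k(i)-V_t(i)\big)=V_t(i)-U(i).\tag{4}$$

Hence

$$\Big|\sum_kF_{k,t}g_k(i)\Big|=\frac{\big|V_t(i)-U(i)+w\,(V_t(i)-v_t(i))\big|}{4\varepsilon}\le\frac{\varepsilon+\varepsilon}{4\varepsilon}=\frac12 .$$

It follows that $|\sum_kF_{k,t}x_k|\le1$, so $W_{t+1}\le W_t+\beta$. □

The default has weight 1 at every state, so the matching weight is always at least a fraction $1/(2+\beta t_0)$ of the total. This lets a small population represent the whole pool at all states at once. Call step $t$ *faithful* if $\sum_k\nu_k\le M$ and $\|\tilde V_t-V_t\|\le\tau$.

**Lemma 3.4.** *Given all earlier steps, a step is faithful with probability at least $1-1/(4t_0)$.*

The proof is an application of Bernstein's inequality and is given in Appendix A.

### 3.3 Fitness of the Solution

We say that the pool *supports* $V^*$ if there are weights $u_k\ge0$ with

$$\sum_ku_k\le K,\qquad\sum_ku_kI_k=1,\qquad\Big\|\sum_ku_kI_kf_k-V^*\Big\|\le\tau .\tag{5}$$

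An individual classifier of the solution may lose fitness in a step. The next lemma shows that together they receive positive expected credit.

**Lemma 3.5.** *Let the pool support $V^*$, and consider a faithful step that ends in case (a) or (b). Then $\sum_ku_k|x_k|\le1$. Given everything up to and including the sweep, $X=\sum_ku_kx_k$ has mean at least $4\beta$.*

*Proof.* By (5) and Lemma 3.3, $\sum_ku_k|g_k(i)|\le\frac12$ at every state, which gives the first claim.

Let $Z=\sum_ku_kI_kf_k-v_t$ and $D=V^*-\tilde V_t$. Then $\sum_ku_kg_k=Z/(4\varepsilon)$. Moreover $\|Z-D\|\le3\tau$, by (5), faithfulness and $\varepsilon/t_0\le\tau$.

In case (a) we have $(T_a\tilde V_t)(i)-\tilde V_t(i)>7\tau$. By part 2 of Lemma 3.1,

$$4\varepsilon\,\mathbb EX=Z(i)-\gamma\sum_jp_{ij}(a)Z(j)>7\tau-6\tau=\tau .$$

In case (b), Lemma 3.2 gives

$$V^*(i)=(TV^*)(i)\le(T\tilde V_t)(i)+9H\tau<\tilde V_t(i)-14H\tau+\tau+9H\tau\le\tilde V_t(i)-4\tau .$$

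Hence $4\varepsilon X=-Z(i)>\tau$. In both cases the mean is at least $\tau/(4\varepsilon)=4\beta$. □

Comparing this gain with the bound on total fitness limits the length of a run.

**Theorem 3.6.** *If the pool supports $V^*$, then with probability at least $1/2$ a run returns a function within $15H^2\tau$ of $V^*$.*

*Proof.* For $t<t_0$, let $X_t$ be the quantity $X$ of Lemma 3.5 if step $t$ takes place, is faithful and ends in (a) or (b). Otherwise let $X_t=4\beta$. Each $X_t$ lies in $[-1,1]$ and has conditional mean at least $4\beta$. The Hoeffding–Azuma inequality [5] and (2) give

$$\Pr\Big[\sum_tX_t<2\beta t_0\Big]\le e^{-2\beta^2t_0}<\tfrac14 .$$

By Lemma 3.4, some step is unfaithful with probability at most $1/4$.

Suppose that neither event occurs and that the run does not return. Then all $t_0$ steps take place and end in (a) or (b). We have $\ln(1+z)\ge z-z^2$ for $z\ge-\frac12$, and $\sum_ku_kx_k^2\le1$ in each step. Therefore

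$$\sum_ku_k\ln\frac{F_{k,t_0}}{F_{k,0}}\ge\beta\sum_tX_t-\beta^2t_0\ge\beta^2t_0>K\ln(nt_0).$$

By Lemma 3.3 every ratio on the left is at most $nt_0$, so the left-hand side is at most $K\ln(nt_0)$. This is a contradiction. Hence the run returns, and Lemma 3.2 bounds its error. □

### 3.4 Convergence with a Bounded Population

The cost of a run depends on $\tau$ only through the ratio $\tau/\varepsilon$. For classifiers with constant predictions we can keep this ratio fixed while the error tends to zero. We work in stages $m=0,1,\dots$, with

$$\varepsilon_m=2^{-m-1},\qquad\tau_m=\frac{\varepsilon_m}{64H^2},\qquad U_0=\tfrac12 .$$

Stage $m$ has three parts.

1. **Pool.** For each $B\in\mathcal L$, consider the interval
$$J_B=\{c\in[0,1]:|c-U_m(i)|\le\varepsilon_m\text{ for all }i\in B\}.$$
If it is non-empty, the pool contains two classifiers that match $B$ and predict its two endpoints. The default is $U_m$ and the radius is $\varepsilon_m$.

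2. **Runs.** Repeat runs at precision $\tau_m$ until one returns a function $\tilde V$.

3. **Condensation.** Let $\rho=(15H^2+1)\tau_m$, and call $B\in\mathcal L$ *flat* if $\max_B\tilde V-\min_B\tilde V\le2\rho$. Build a list by repeatedly appending the flat condition that matches most states not yet matched, until all states are matched. Give each listed condition the prediction $(\max_B\tilde V+\min_B\tilde V)/2$, rounded to the nearest multiple of $\tau_m$. Let $U_{m+1}(i)$ be the prediction of the first listed condition that matches $i$. Everything except this list is then discarded.

**Theorem 3.7.** *Let the problem have a $(K,\eta)$-solution in $\mathcal L$, and let $m\ge1$ satisfy $\varepsilon_m\ge32H^2\eta$.*

1. *With probability one the scheme produces $U_m$. This is a list of at most $K\ln N+1$ classifiers, each within $\varepsilon_m$ of $V^*$ on every state that it matches.*
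2. *The expected number of sweeps until then is $O(mKH^4\log(LH))$. Each step and each condensation takes a number of word operations polynomial in $N$, $|A|$, $L$ and $H$.*
3. *The population, and the whole memory in words, never exceeds*
$$O\big(KH^6\log(LH)\log(NLH)\big).$$
*If $\gamma$ is a binary fraction, numerical words need $O(m+\log(NLH))$ bits in addition to the length of $\gamma$.*

*In particular, if $\eta=0$ then $U_m\to V^*$ with probability one. From some stage on, $V^*$ is then exactly constant on every listed condition.*

*Proof.* Let $V^\circ$ be as in Definition 2.1. We show by induction on $l\le m$ that $U_l$ is produced and that $\|U_l-V^\circ\|\le\varepsilon_l$. This is clear for $l=0$. Assume it for some $l<m$, and note that $\eta\le\tau_{m-1}\le\tau_l$.

For each condition $B$ of the solution, the value of $V^\circ$ on $B$ lies in $J_B$. It is therefore a convex combination of the two endpoints. Use its coefficients as the weights $u_k$ of the two classifiers of $B$, and give all other classifiers weight zero. As the conditions of the solution partition $S$, the weights satisfy (5), with $\sum_ku_kI_kf_k=V^\circ$. By Theorem 3.6, a run returns after at most two attempts on average.

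The returned $\tilde V$ is within $\rho$ of both $V^*$ and $V^\circ$. Thus every condition of the solution is flat, and each greedy choice matches at least a fraction $1/K$ of the remaining states. The list has at most $K\ln N+1$ entries. On its whole condition, each listed prediction is within $\rho+\tau_l/2$ of $\tilde V$. Its distance from both $V^*$ and $V^\circ$ is therefore at most

$$2\rho+\tau_l/2=(30H^2+\tfrac52)\tau_l\le32H^2\tau_l=\varepsilon_{l+1}.$$

This completes the induction and proves part 1.

In every stage $n\le2L$ and $\beta=1/(1024H^2)$. The bounds on sweeps and population follow from (3). The records and the lists take $O(M)$ words. The intervals $J_B$, the fitness values and the greedy choices are computed by a fixed number of nested loops over states, conditions and stored items. This gives the time bound.

The stored predictions and the values $v_t(i)$ are binary fractions with $O(m+\log(Ht_0))$ bits. Each $nF_{k,t}$ is a product of at most $t_0$ binary fractions of $O(1)$ words. It can be computed exactly in $O(t_0)$ words, as can the sums in (1). This proves part 3.

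Finally, once $2\varepsilon_m$ is smaller than every gap between distinct values of $V^*$, part 1 forces $V^*$ to be constant on each listed condition. □

Other kinds of classifier can be handled in a single stage. The population then grows with the required accuracy.

**Corollary 3.8.** *Let $0<\alpha\le1$ and $\tau=\alpha/(15H^2)$. Suppose that among $n$ given classifiers with arbitrary predictions in $[0,1]$, some $K$ partition $S$ and are within $\tau$ of $V^*$ where they match. Then repeated runs find a function within $\alpha$ of $V^*$ in an expected $O(KH^4\alpha^{-2}\log(nH/\alpha))$ sweeps, with a population of $O(KH^6\alpha^{-3}\log^2(NnH/\alpha))$.*

*Proof.* Apply Theorem 3.6 and (3) with $U=\varepsilon=\frac12$. □

This covers linear classifiers with discretised weights and predictions truncated to $[0,1]$. With $K=1$ and classifiers that match everything, it covers any finite class of value functions. For example, the class may consist of all lists of a given length of overlapping conditions with discretised predictions. Sweeps and memory then remain polynomial in that length, but enumerating the pool takes time exponential in it.

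### 3.5 Sampled Targets and Action Values

For learning without a model, we replace $S$ by $S\times A$ and $V^*$ by the optimal action-value function $Q^*$, scaled to $[0,1]$. The DP update becomes

$$(TQ)(i,a)=\sum_jp_{ij}(a)\big(r_{ij}(a)+\gamma\max_{a'}Q(j,a')\big).$$

There is now one target for each pair, so case (b) involves no maximum. In case (a), the successor is the pair $(j,a_j)$, where $a_j$ is greedy for the current population.

**Corollary 3.9.** *Let $Q^*$ have a $(K,0)$-solution in a language on $S\times A$, and let $\delta>0$. Suppose that transitions come from a simulator, or from one trajectory that tries every pair infinitely often. Then with probability at least $1-\delta$ the scheme converges to $Q^*$, within the population bound of Theorem 3.7 with $N|A|$ in place of $N$.*

*Proof.* The new update is increasing and has the scalar shift property, so part 1 of Lemma 3.1 holds. Part 2 holds for the successors $(j,a_j)$, because $\max_{a'}Q^*(j,a')\ge Q^*(j,a_j)$. Nothing else about $T$ was used.

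In the $s$th sweep, treat the pairs one at a time, waiting for each to recur if necessary. Let $y(i,a)$ be the mean of $\lceil5\tau^{-2}\ln(4N|A|s^2/\delta)\rceil$ fresh Q-Learning targets. These are independent and lie in $[-1,2]$. By Hoeffding's inequality [11] and a union bound, all sweeps have the required precision with probability at least $1-\delta$.

On this event the process coincides with the one in which every inaccurate mean is replaced by its exact value. Theorem 3.7 applies to the latter. □

Some dependence of the sample size on $N$ is unavoidable. If all states of $\{0,1\}^d$ are absorbing and only one is rewarded, there is a ternary $(d+1,0)$-solution, but the learner still has to locate that state.

### 3.6 Replacement from Targets Alone

In [8], predictions, errors and mixing weights are all computed from the targets $T\tilde V_t$. Could a better replacement rule achieve Theorem 3.7 from that information, without the successor in case (a)?

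Call a learner *target-only of size $b$* if its only access to the problem is through sweeps, with functions from a fixed family of at most $2^b$ functions $S\to[0,1]$. Here $b$ is the number of bits that describe a population. The learner may otherwise use unlimited memory, time and randomness, and may output any function.

For $\gamma<\frac12$ a simple learner of this kind works. Assume a $(K,0)$-solution. Let $\tilde V_{t+1}$ be the best maximum-norm fit to $\max_ay(\cdot,a)$ among the $[0,1]$-valued functions that are constant on a partition into at most $K$ conditions, rounded down to multiples of $\tau$. As $V^*$ takes part in the comparison, the triangle inequality gives

$$\|\tilde V_{t+1}-V^*\|\le2\gamma\|\tilde V_t-V^*\|+3\tau .$$

The error bound falls geometrically to $3\tau/(1-2\gamma)$. From $\gamma=\frac12$ on, no target-only learner has such a guarantee.

**Theorem 3.10.** *Let $\frac12\le\gamma<1$ and $S=\{0,1\}^d$. Consider a target-only learner of size $b$ that makes at most $t$ sweeps at precision $\tau$. Suppose that, for every one-action problem with a $(K,0)$-solution and every admissible choice of sweep errors, its output is at distance less than $\frac14$ from $V^*$ with probability at least $\frac12$.*

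1. *For the ternary language, $0<\tau\le1$ and $K=2d\lceil d/\tau^2\rceil+1$,*
$$t(b+3)\ge\frac{\tau^4\,2^d}{256\,d^2}-2 .$$
2. *For the language of affine subspaces of $\mathbb F_2^d$, with $d$ divisible by 5, $\tau=2^{-d/10}$ and $K=(d+1)^2$,*
$$t(b+3)\ge\frac{2^{d/5}}{64}-2 .$$

*Proof.* Let $\ell=\lceil d/\tau^2\rceil$ in case 1 and $\ell=2^{2d/5}$ in case 2. Put $q=\lfloor N/(16\ell^2)\rfloor$. Both bounds follow from

$$t(b+3)\ge q/4-1,\tag{6}$$

and we may assume $q\ge1$.

Appendix B constructs an index set $\Theta$ with $|\Theta|\ge q/2$, and mutually disjoint sets $B_\theta^+,B_\theta^-$ of size $\ell$ for $\theta\in\Theta$. In case 2 they are affine subspaces. Write $\bar V$ for the mean of $V$ over $S$. Say that $V$ *exposes* $\theta$ if its mean over $B^+_\theta$ or $B^-_\theta$ differs from $\bar V$ by more than $\tau$. The construction ensures that each function in the learner's family exposes fewer than $b+3$ indices.

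Let $\sigma$ be $+1$ on all the sets $B_\theta^+$, $-1$ on all the sets $B_\theta^-$, and $0$ elsewhere. We define one problem for each $\theta$. In all of them, leaving state $i$ earns

$$r(i)=\frac{1-\gamma}2+\frac{\sigma(i)}4 .$$

Let $\phi_\theta$ equal $\sigma$ on $B^+_\theta\cup B^-_\theta$ and $0$ elsewhere. Let $z=2\phi_\theta-\sigma$, which takes values in $\{-1,0,1\}$. In problem $\theta$, the successor of $i$ is uniform on $B_\theta^\pm$ with probability $\frac12\pm z(i)/(4\gamma)$. These are probabilities because $\gamma\ge\frac12$.

The optimal value function is $V^*_\theta=(1+\phi_\theta)/2$, since

$$r+\gamma\Big(\frac12+\frac z{4\gamma}\Big)=\frac12+\frac{\sigma+z}4=\frac{1+\phi_\theta}2 .$$

It has a $(K,0)$-solution. In case 1, a decision tree that isolates $2\ell$ states needs at most $2\ell d+1$ leaves. In case 2, each of the two subspaces splits $S$ into at most $d+1$ affine pieces, according to the first defining equation that a state violates, if any. We intersect these two partitions.

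If $V$ does not expose $\theta$, then $r+\gamma\bar V$ is within $\tau$ of $TV$ in problem $\theta$. Let the sweep present $r+\gamma\bar V$ in that case, and $TV$ otherwise.

Fix the learner's random choices, and run it for at most $t$ sweeps with the answer $r+\gamma\bar V$ to every $V$. These answers do not depend on $\theta$. The functions it uses expose at most $t(b+3)$ indices. For every other $\theta$, the actual execution is identical to this one and gives the same output. Distinct functions $V^*_\theta$ are at distance $\frac12$, so that output is accurate for at most one of them.

Averaging over $\theta$ and the random choices gives $\frac12\le(t(b+3)+1)/(q/2)$, which is (6). □

For comparison, fix $\gamma$ and take $\tau=1/(256H^2)$ in case 1. With one successor per sweep, Theorem 3.7 reaches error $\frac18$ in an expected $O(d^3)$ sweeps, with $O(d^4)$ classifiers. Without it, sweeps times population bits must be $\Omega(2^d/d^2)$. The precision is not itself the obstacle, since tabular Value Iteration tolerates it.

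The theorem concerns worst-case errors in the targets. It makes no claim about exact targets, or about learners that inspect individual sampled targets.

### 3.7 Deterministic Problems

In deterministic problems the horizon can be removed from the number of sweeps, if we give up polynomial time. Here a sweep presents the transitions $(i,a,r,j)$ themselves. The method is a variant of the halving algorithm [15].

**Theorem 3.11.** *Let the transitions be deterministic, with rewards from a known set of $R$ numbers. Let $S$ be covered by $K$ conditions, possibly overlapping, on each of which $V^*$ is constant. Then $V^*$ can be found exactly with at most $2K^3\ln(LKR)+1$ sweeps, for every $\gamma<1$. The number of words of memory is polynomial in $K$ and $\log(LR)$. The computation is exponential in $K$.*

*Proof.* A *candidate* is a list of $K$ conditions that cover $S$, each with a reward $r_k$ and an index $h(k)\in\{1,\dots,K\}$. Its predictions are the unique solution of $c_k=r_k+\gamma c_{h(k)}$. Its value $f(i)$ is the prediction of the first condition that matches $i$.

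There are at most $(LKR)^K$ candidates, and one of them equals $V^*$. To obtain it, take one state in each condition of the cover, the reward of an optimal action there, and a condition of the cover that matches the successor.

We record inequalities that $V^*$ satisfies, and call the candidates that satisfy all of them *survivors*. Let $V(i)$ be the largest $v$ such that at least half of the survivors have $f(i)\ge v$. Each sweep applies the first of the following rules that it can.

- If some transition has $f(i)<r+\gamma f(j)$ for at least a fraction $1/(2K^2)$ of the survivors, record $f(i)\ge r+\gamma f(j)$.
- If $V(i)>(TV)(i)$ for some $i$, record $f(i)<V(i)$.
- Otherwise return $V$.

Clearly $V^*$ satisfies every record of the first kind. We claim that $V\ge V^*$ whenever the first rule does not apply.

Fix a state $i_0$ and follow optimal actions along $i_0,i_1,\dots,i_{K^2}$. Let $f$ be a survivor with $f(i_0)<V^*(i_0)$, and put $D=V^*-f$. If $f$ satisfied the inequalities of all $K^2$ transitions on this path, then $D(i_s)\le\gamma D(i_{s+1})$ for each $s$. As $D(i_0)>0$, the function $D$ would take $K^2+1$ distinct values. This is impossible, because $V^*$ and $f$ each take at most $K$ values.

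So every such $f$ violates one of these $K^2$ inequalities. Fewer than half of the survivors do so, which proves the claim.

Under the second rule we therefore have $V^*(i)\le(TV)(i)<V(i)$. Hence $V^*$ survives, while at least half of the survivors are removed. Under the third rule $V\le TV$, so Lemma 3.1 gives $V\le V^*$, and $V=V^*$.

Every sweep but the last removes at least a fraction $1/(2K^2)$ of the survivors, which bounds the number of sweeps. A record consists of a transition, or of a state and a candidate that attains $V(i)$. All counts, and finally a candidate equal to $V$, are found by enumerating candidates and checking them against the records. □

## 4 Conclusion

We have shown that Value Iteration can be combined with classifier replacement in any finite discounted problem that has a small non-overlapping solution. The population is rebuilt at every step, stays within a bound nearly linear in the size of that solution, and condenses to lists that converge to the optimal value function. The same holds for action values learned from samples.

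The proof relies on giving credit at successor states. Once the discount factor reaches $1/2$, update targets with small worst-case errors cannot replace this information. The limitation applies to every way of measuring accuracy from those targets and to every mixing rule.

We have not optimised the constants or the powers of $H$, and the scheme enumerates the language rather than searching it with a genetic algorithm. Two questions remain open. One is whether overlapping solutions can be found in small memory and polynomial time. The other is whether, in stochastic problems, the number of sweeps can depend only logarithmically on the horizon.

## A Faithful Populations

We prove Lemma 3.4 using Bernstein's inequality [5]. It concerns a sum of independent variables, each within $c$ of its mean, with total variance at most $s^2$. Such a sum exceeds its mean by at least $x$ with probability at most $\exp(-x^2/(2s^2+2cx/3))$.

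Fix a state $i$ and let $w=\sum_kF_{k,t}I_k(i)$. By (1), we have $\tilde V_t(i)>V_t(i)+\tau$ exactly when

$$Y=\lambda\big(U(i)-V_t(i)-\tau\big)+\sum_k\nu_kI_k(i)\big(f_k(i)-V_t(i)-\tau\big)$$

is positive. By (4), $\mathbb EY=-\lambda\tau(1+w)$.

Each $\nu_k$ is within 1 of its mean and has variance at most $\lambda F_{k,t}$. Its coefficient is at most $3\varepsilon$ in absolute value. Using $\tau\le\varepsilon$ and (2),

$$\Pr[Y>0]\le\exp\left(-\frac{\lambda^2\tau^2(1+w)^2}{18\varepsilon^2\lambda w+2\varepsilon\lambda\tau(1+w)}\right)\le\exp\left(-\frac{\lambda\tau^2}{20\varepsilon^2}\right)\le\frac1{12Nt_0}.$$

The event $\tilde V_t(i)<V_t(i)-\tau$ has the same bound.

By Lemma 3.3, the sum $\sum_k\nu_k$ has mean and variance at most $M/2$. Bernstein's inequality shows that it exceeds $M$ with probability at most $e^{-3M/16}\le e^{-\lambda/3}\le1/(12Nt_0)$.

These $2N+1$ events have total probability at most $1/(4t_0)$. □

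## B Sets That Few Populations Expose

We construct the sets used in Theorem 3.10. Let $B$ be a uniformly random subset of size $\ell$ in case 1, and a uniformly random affine subspace of size $\ell$ in case 2. For a fixed $V:S\to[0,1]$, let $\delta$ bound the probability that the mean of $V$ over $B$ differs from $\bar V$ by more than $\tau$.

In case 1, Hoeffding's inequality for sampling without replacement [11] allows $\delta=2e^{-2\ell\tau^2}\le2^{-d}$.

In case 2, the affine group acts transitively on ordered pairs of distinct states. The mean over $B$ therefore has the same variance as under sampling without replacement, which is at most $1/(4\ell)$. Chebyshev's inequality allows $\delta=1/(4\ell\tau^2)=2^{-d/5}/4$.

In both cases $2\delta q\le1/8$.

Draw $2q$ independent copies $B^\pm_1,\dots,B^\pm_q$ of $B$. Two of them meet with probability at most $\ell^2/N$. Let $\Theta$ consist of the indices for which each of the two sets is disjoint from the other $2q-1$. An index is excluded with probability at most $4q\ell^2/N\le\frac14$. By Markov's inequality, $|\Theta|\ge q/2$ with probability at least $\frac12$.

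A fixed $V$ exposes the indices $1,\dots,q$ independently, each with probability at most $2\delta$. The number $E$ that it exposes thus satisfies $\mathbb E\,2^E\le(1+2\delta)^q<2$, and so $\Pr[E\ge b+3]<2^{-b-2}$. Summing over the learner's family gives a probability below $\frac14$. Hence some choice of the sets has both required properties. □
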